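# A SHORT PROOF OF FINITE-QUERY OPTIMALITY FOR MATROID SEMI-BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ECR-KL algorithm of Nguyen & Dam (2026) learns a Bernoulli matroid semi-bandit at the optimal logarithmic rate, while its total number of independence queries has finite mean. We give a shorter proof of this theorem for the unchanged algorithm, with arbitrary ties. The proof consists of four elementary lemmas. One of them counts the rounds in which the index of a selected arm reaches that of a better arm, and this count controls both the time of the last rebuild and the regret. The argument needs no exchange matching, peeling, change of measure, or higher moments of the number of builds. It also lowers the constant in the query bound and reduces the $O(\sqrt{\log T})$ remainder in the regret bound to $O(1)$.

## 1 INTRODUCTION

A learner in a *matroid semi-bandit* plays a basis in each round and sees the rewards of its elements (Kveton et al., 2014). For a known matroid and Bernoulli rewards, the best logarithmic regret coefficient is an explicit number $C^\star(\mu)$ (Talebi & Proutière, 2016). The main theorem of Nguyen & Dam (2026) says that ECR-KL reaches this coefficient on a hidden matroid with a finite expected number of oracle calls.

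The hard part of their proof is to show that the algorithm stops rebuilding in finite expected time. They bound each incorrect episode separately, by a charging argument with random accuracy thresholds for both global and local samples. Every episode then costs a logarithm of the global time, so summing the bounds produces products of dependent random variables. An exponential tail for the number of builds is proved to control these products. We avoid them by counting the errors of the indices once, over the whole run.

**Contributions.**

- **One count for stabilization and regret.** Lemma 3 bounds the number of *index inversions* under any sampling rule. It gives the last-rebuild bound using only first moments, and it also gives the regret upper bound.
- **Shorter supporting arguments.** A rank count handles the matroid, a potential bounds the number of builds, and the strong law gives the lower limit of the regret.
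- **Sharper bounds.** Theorem 1 contains every assertion of the original theorem, with a query constant that is never larger and a bounded regret remainder.

Table 1: The two proofs. Lemma numbers in the middle column follow the conference manuscript of Nguyen & Dam.

| Step | Original proof | This proof |
|---|---|---|
| Matroid | Flats, circuits, Hall's theorem (1, B.1, C.1) | Flats and a rank count |
| Builds | Charging of resets, exponential tail (2, D.1–D.3) | One potential, mean only |
| Indices | Peeling, Ville's inequality, tail sums (D.4, D.7) | Union bound, Wald's identity |
| Stabilization | Charging by index gain, accuracy thresholds, Cauchy–Schwarz (D.5, D.6) | Pigeonhole over $d-1$ edges |
| Lower limit | Change of measure (B.2, D.8) | Strong law, Fatou's lemma |

## 2 Model and regret benchmark

**Notation.** The letter $C$ denotes a finite deterministic constant that may depend on the instance and change between occurrences. The Bernoulli divergence is $\mathrm{kl}(p,u)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u}$.

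**Interaction and structural access.** An instance consists of a loopless matroid of rank $r$ on $[d]$, where $1\le r<d$, and a vector $\mu\in(0,1)^d$. The learner is given $d$, $r$, and an independence oracle. Its total number of oracle calls is $Q_\infty$.

In round $t$ the learner plays a basis $A_t$ and observes an independent Bernoulli$(\mu_i)$ reward for each $i\in A_t$. Let $N_i(T)$ count the plays of $i$ through round $T$. Write $\mu(A)=\sum_{i\in A}\mu_i$, and let $\mu^\star$ be its maximum over bases. The regret is
$$R_\mu(T)=\mathbb E\sum_{t\le T}[\mu^\star-\mu(A_t)].$$
A policy is *uniformly efficient* if $R_\mu(T)=o(T^a)$ for all instances and all $a>0$.

**Benchmark.** Put
$$\Delta_i=\mu^\star-\max_{\text{bases }A\ni i}\mu(A),\qquad m_i=\mu_i+\Delta_i,\qquad E_+=\{i:\Delta_i>0\},$$
and let $C^\star(\mu)=\sum_{i\in E_+}\Delta_i/\mathrm{kl}(\mu_i,m_i)$.

## 3 The ECR-KL algorithm

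We restate Algorithm 1 of Nguyen & Dam, with their parameters $\alpha=\eta=1/(8d)$ substituted. The algorithm is deterministic and cycles through a *build*, an *episode*, and a *repair*. It keeps an ordered partition $\mathcal P$ of the arms into *blocks*, and a priority order $\sigma$ that lists the blocks in turn. At the start there is one block and $\sigma=(1,\dots,d)$.

### 3.1 Certificate construction

A build runs greedy in the order $\sigma$ to obtain a basis $B=(b_1,\dots,b_r)$. For each $i\notin B$, binary search finds the least $k$ for which $\{b_1,\dots,b_k,i\}$ is dependent. The *partner* of $i$ is $j(i)=b_k$. A build makes at most
$$c_{d,r}=d+(d-r)\lceil\log_2r\rceil$$
queries, and no other step makes any.

The *group* $G_k$ consists of $b_k$ and the arms whose partner is $b_k$. A *transversal* takes one arm from each group. The *certificate* consists of the $d-1$ edges $(b_{k+1},b_k)$ for $k<r$ and $(i,j(i))$ for $i\notin B$. An edge $(a,b)$ is *violated* if $\mu_a>\mu_b$. A certificate with no violated edge is *correct*.

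**Lemma 1 (Certificates).** *Every transversal is a basis, and $b$ precedes $a$ in $\sigma$ for every edge $(a,b)$. If the certificate is correct, then $B$ is optimal, $m_i=\mu_{b_k}$ for all $i\in G_k$, and every transversal $A$ satisfies $\mu^\star-\mu(A)=\sum_{i\in A}\Delta_i$.*

### 3.2 Learning and local tests

An episode opens with a *cover* of $v=d-r+1$ rounds, which plays $B$ and then $B-j(i)+i$ for each $i\notin B$. After the cover, *forced* and *optimistic* rounds alternate, beginning with a forced round. A forced round plays $B$. An optimistic round takes from each group the arm of largest index
$$U_i(t)=\sup\{u\in[\bar\mu_i,1]:N_i(t-1)\,\mathrm{kl}(\bar\mu_i,u)\le f(t)\},$$
with ties resolved by label, where
$$f(t)=\log(t+1)+6\log\log(\mathrm e(t+1)).$$
Here $\bar\mu_i$ averages all earlier observations of $i$, and an unobserved arm has index $1$. The analysis uses this definition at every round. Note that $f$ is increasing and $f\ge1$.

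The *age* $\ell$ of an episode is the number of rounds it has played, cover included. Let $n_i$ and $\widehat\mu_i$ be the count and average of arm $i$ over those rounds, and set
$$\Lambda(\ell)=\log(32d^2\ell^6),\qquad \rho(n,\ell)=\sqrt{\Lambda(\ell)/(2n)}.$$
At each age $\ell\ge v$, the edges are examined in a fixed order. The episode ends with a *trigger* at the first edge $(a,b)$ for which
$$g:=\tfrac12(\widehat\mu_a-\widehat\mu_b)>\rho(n_a,\ell)+\rho(n_b,\ell).\tag{1}$$

### 3.3 Refinement

After a trigger, the repair repeats the cover
$$m_{\rm rep}=\lceil 8d^2g^{-2}\log(16d^2)\rceil\tag{2}$$
times. Each repetition gives one designated observation per arm, taken from the play of $B$ for a basis arm and from its own exchange for any other arm. Let $J_i$ be the closed interval of radius $g/(4d)$ around the average of the designated observations of $i$.

If $a$ and $b$ lie in different blocks, $\mathcal P$ is first *reset* to one block. In either case, each block is then replaced by the connected components of the overlap graph of its intervals, listed from high to low. Arms in one component keep their relative priority. The next build uses the resulting order.

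## 4 Finite structural queries and optimal regret

**Theorem 1 (ECR-KL).** *Fix any instance, and let $L$ be the number of distinct means. ECR-KL, whose inputs include neither $L$ nor a gap,* (i) *is uniformly efficient and* (ii) *uses $O(d)$ words of memory.* (iii) *Its queries satisfy*
$$\mathbb EQ_\infty\le\frac{4dL}{2d+1}\,c_{d,r}\le\frac{4dL}{d+L+1}\,c_{d,r}<2d\,c_{d,r}.$$
(iv) *The number of rounds before its last build has finite mean, and the last certificate is almost surely correct.* (v) *For a finite instance-dependent $A_\mu$ and all $T\ge1$,*
$$R_\mu(T)\le C^\star(\mu)f(T)+A_\mu,\qquad\text{and}\qquad\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=C^\star(\mu).$$
*In particular, the regret is bounded when $E_+=\varnothing$.*

The original statement is Theorem 1 of the conference manuscript and Theorem 4.1 of the arXiv version. It has the middle bound in (iii) and the remainder $A_\mu(\sqrt{f(T)}+1)$ in (v).

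Three more lemmas are needed.

**Lemma 2 (Build count).** *The total number $K$ of builds satisfies $\mathbb EK\le4dL/(2d+1)$.*

Call round $t$ an *inversion* if $U_i(t)\ge U_j(t)$ for some $i\in A_t$ and some arm $j$ with $\mu_j>\mu_i$. For an arm $i$ and a mean value $m>\mu_i$, let $V_{i,m}(T)$ count the rounds $t\le T$ in which this happens for that $i$ and some $j$ with $\mu_j=m$.

**Lemma 3 (Index inversions).** *Let $I=\mathrm{kl}(\mu_i,m)$. Under any sampling rule there is an integrable random variable $\xi_{i,m}$ such that, for all $T\ge1$,*
$$V_{i,m}(T)\le\frac{4f(T)}I+\xi_{i,m},\qquad \mathbb EV_{i,m}(T)\le\frac{f(T)}I+C.$$

Call an episode *permanent* if its certificate is correct and it never triggers. Let $\tau$ be the number of rounds before the permanent episode, with $\tau=\infty$ if there is none.

**Lemma 4 (Stabilization).** $\mathbb E\tau<\infty$.

**Proof sketch of Theorem 1.** Complete proofs are in Appendices A–C.

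*Query count.* A potential on ordered partitions starts at $L-1$ and stays in $[0,2d-2]$. Each repair lowers it unless an estimate fails, which has probability at most $1/(4d)$ per episode.

*Stabilization.* Under an incorrect certificate, a forced round and the next optimistic round either include an inversion or observe both ends of a violated edge. An episode that survives to age $\ell$ has only $O(\log\ell)$ pairs of the second kind. Summing over episodes shows that every $T\le\tau$ is at most $Cf(T)$ plus a fixed integrable variable.

*Regret.* In the permanent episode, every play of $i\in E_+$ after the cover costs $\Delta_i$ and is counted by $V_{i,m_i}$. Conversely, the index rule forces $(1-o(1))\log T/\mathrm{kl}(\mu_i,m_i)$ plays of $i$ almost surely.

## 5 Relation to prior work

The only earlier proof we know is that of Nguyen & Dam (2026), and several of their steps remain in ours. These are the union bounds for tests and repairs, the separation of the triggering pair, the truncation of $K$, and the comparison of a repair's length with that of its episode. They also close their stabilization argument by bounding a time in terms of its own logarithm. The description of groups by flats is theirs, following Bérczi & Schwarcz (2020). Our rank count is the classical argument for the optimality of greedy (Edmonds, 1971). Exchange partners and forced plays of a leader appear earlier in Delage & Gaudel (2025).

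Lemma 3 combines known devices. Garivier & Cappé (2011) count selections by sample size. Lattimore & Szepesvári (2020, Chapter 10) and Honda (2019) avoid peeling by allowing a slack below the mean; our slack shrinks like $1/f(t)$. The first-passage argument for a log-likelihood walk follows Honda & Takemura (2015) and Garivier et al. (2022). Almost-sure sampling rates of UCB are derived from the strong law by, among others, Fan & Glynn (2022).

## 6 Limitations and conclusion

We prove the main theorem only. Two intermediate results of the original proof are not needed and are not recovered: the exponential tail of $K$, and the regret lower bound for *all* uniformly efficient policies. The constants in (iv) and (v) still depend on the gaps between distinct means.

The simplification comes from treating the two kinds of estimate separately. Index errors are counted once for the whole run, test errors are counted once per episode, and the two counts are added.

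## A PRELIMINARIES

**Reward streams.** Draw in advance an independent stream of i.i.d. Bernoulli$(\mu_i)$ rewards for each arm $i$. The $n$th play of $i$ reads the $n$th entry. Write $\bar X_{i,n}$ for the average of the first $n$ entries.

ECR-KL is deterministic, so each of its countably many finite histories is the event that the entries read so far have specified values. Given the history at a build or a trigger, the unread entries are therefore independent and have their original laws.

**Standard tools.** Let $\bar X_n$ average $n$ i.i.d. variables with values in $[0,1]$ and mean $m\in(0,1)$. For $y>0$, Hoeffding (1963, Theorem 1) gives
$$\mathbb P(|\bar X_n-m|\ge y)\le2e^{-2ny^2},\qquad \mathbb P\big(\bar X_n\le m,\ n\,\mathrm{kl}(\bar X_n,m)\ge y\big)\le e^{-y}.\tag{3}$$
Wald's identity states that $\mathbb EW_\nu=\mathbb E\nu\cdot\mathbb EW_1$ for a random walk with $W_0=0$ and i.i.d. integrable steps, and a bounded stopping time $\nu$.

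Since $\partial_u\mathrm{kl}(p,u)=(u-p)/(u(1-u))$, we have
$$4(u-p)\le\partial_u\mathrm{kl}(p,u)\le\frac1{1-u}\qquad(0\le p<u<1).\tag{4}$$
In particular $\mathrm{kl}(p,u)\ge2(u-p)^2$ in this range. Finally, for $u<1$ and $n=N_i(t-1)$, the definition of the index gives
$$U_i(t)<u\quad\Longrightarrow\quad n\ge1,\quad\bar X_{i,n}<u,\quad n\,\mathrm{kl}(\bar X_{i,n},u)>f(t).\tag{5}$$

## B Certificates and insertion losses

**Proof of Lemma 1.** Let $F_k$ be the closure of $\{b_1,\dots,b_k\}$. It has rank $k$, and $F_0=\varnothing$ because there are no loops. By the definition of partners, $G_k=F_k\setminus F_{k-1}$.

In a transversal, the arm from $G_k$ lies outside the flat $F_{k-1}$, which contains the arms from earlier groups. By induction the transversal is independent, so it is a basis.

Greedy makes $b_k$ the first arm of $\sigma$ outside $F_{k-1}$. Every edge has the form $(a,b_k)$ with $a\ne b_k$ and $a\notin F_{k-1}$, so $b_k$ precedes $a$.

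Now suppose the certificate is correct, and put $\theta_i=\mu_{b_k}$ for $i\in G_k$. Then $\theta_i\ge\mu_i$ and $\mu_{b_1}\ge\dots\ge\mu_{b_r}$. List any basis $A$ in order of group number. At most $k-1$ of its arms lie in $F_{k-1}$, so its $k$th arm $i$ has $\theta_i\le\mu_{b_k}$. Summing over $k$ gives
$$\mu(B)-\mu(A)\ge\sum_{i\in A}(\theta_i-\mu_i),$$
with equality for transversals. All summands are nonnegative. Hence $B$ is optimal, and a basis containing $i\in G_k$ loses at least $\theta_i-\mu_i$. The transversal $B-b_k+i$ loses exactly this amount. Thus $\Delta_i=\theta_i-\mu_i$, which proves the remaining claims. □

## C Proof of Theorem 1

### C.1 Build count

On the event $\{K\ge h\}$, consider the entries that are unread at build $h$. Call an integer $\ell\ge1$ *inaccurate* if, for some arm $i$ and some $n\le\ell$, the average of the first $n$ such entries differs from $\mu_i$ by more than $\rho(n,\ell)$. Let $Y_h$ be the supremum of the inaccurate integers, or $0$ if there are none.

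By (3), each of the $d\ell$ choices of $(i,n)$ fails with probability at most $2e^{-\Lambda(\ell)}$. Therefore
$$\mathbb E[Y_h\mid K\ge h]\le\sum_{\ell\ge1}\ell\cdot d\ell\cdot2e^{-\Lambda(\ell)}=\frac1{16d}\sum_{\ell\ge1}\ell^{-4}\le\frac1{8d}.\tag{6}$$
At a tested age $\ell>Y_h$ of episode $h$, every arm has $|\widehat\mu_i-\mu_i|\le\rho(n_i,\ell)$. Each edge $(a,b)$ then satisfies
$$\mu_a-\mu_b>g>0\qquad\text{if (1) holds},\tag{7}$$
$$\mu_a-\mu_b\le6\rho(\min\{n_a,n_b\},\ell)\qquad\text{if (1) fails}.\tag{8}$$

**Proof of Lemma 2.** Call episode $h$ *bad* if $Y_h\ge1$, or if it is followed by a repair in which $\mu_i\notin J_i$ for some $i$. Given the history at a trigger, the designated observations occupy fixed unread positions. By (2) and (3), some interval misses its mean with probability at most $2d/(16d^2)=1/(8d)$. Together with (6), this gives
$$\mathbb P(h\text{ is bad}\mid K\ge h)\le\frac1{4d}.$$

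Call $\mathcal P$ *sound* if every arm has a strictly larger mean than all arms in later blocks. Define
$$\Phi=L-|\mathcal P|+d\cdot\mathbf 1\{\mathcal P\text{ is not sound}\}.$$
A sound partition has between $1$ and $L$ blocks, so $0\le\Phi\le L-1$. Any other partition has between $2$ and $d$ blocks, so $L\le\Phi\le2d-2$. Initially $\Phi=L-1$.

Consider the repair after an episode that is not bad. Its triggering edge has $\mu_a-\mu_b>g$ by (7). The intervals of one overlap component unite to an interval of length at most $g/2$ that contains the means of its arms. Within a block, these unions are disjoint. Splitting into components therefore separates $a$ from $b$ and preserves soundness.

- If $a$ and $b$ shared a block, then $|\mathcal P|$ grows and soundness is not lost, so $\Phi$ decreases.
- Otherwise the block of $b$ preceded that of $a$, by Lemma 1. The old partition was thus not sound and had $\Phi\ge L$. The new one is split from a single block, so it is sound and has $\Phi\le L-1$.

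Thus a repair lowers $\Phi$ by at least $1$, unless its episode is bad, in which case it raises $\Phi$ by at most $2d-2$. Let $K_M=\min\{K,M\}$, and let $H_M$ count the bad episodes among the first $K_M$. Since $\Phi\ge0$ at build $K_M$,
$$K_M\le L+(2d-1)H_M.$$
Also $\mathbb EH_M\le\sum_{h\le M}\mathbb P(K\ge h)/(4d)=\mathbb EK_M/(4d)$. Hence $\mathbb EK_M\le4dL/(2d+1)$, and we let $M\to\infty$. □

### C.2 Index inversions

**Proof of Lemma 3.** Put $\varepsilon_t=(1-m)I/(4f(t))$.

*The better arm.* Let $Z$ count all rounds $t$ in which some arm $j$ of mean $m$ has $U_j(t)<m-\varepsilon_t$. In such a round, apply (5) at $u=m-\varepsilon_t$ and integrate the lower bound in (4) from $u$ to $m$. For some $n\ge1$, this gives
$$\bar X_{j,n}<m,\qquad n\,\mathrm{kl}(\bar X_{j,n},m)>f(t)+2n\varepsilon_t^2.$$
By (3) and a union bound over $j$ and $n$,
$$\mathbb EZ\le d\sum_{t\ge1}\sum_{n\ge1}e^{-f(t)-2n\varepsilon_t^2}\le d\sum_{t\ge1}\frac{e^{-f(t)}}{2\varepsilon_t^2}\le\sum_{t\ge1}\frac{C}{(t+1)\log^4(\mathrm e(t+1))}<\infty.$$

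*The selected arm.* Set $W_0=0$ and
$$W_n=n\big[\mathrm{kl}(\bar X_{i,n},m)-\mathrm{kl}(\bar X_{i,n},\mu_i)\big]=n\bar X_{i,n}\log\frac{\mu_i}m+n(1-\bar X_{i,n})\log\frac{1-\mu_i}{1-m}.$$
This is a random walk with bounded i.i.d. steps of mean $I$. Let $Z'=\#\{n\ge0:W_n\le nI/2\}$. By (3), applied to the rescaled steps, $\mathbb P(W_n\le nI/2)$ decays geometrically. So $\mathbb EZ'<\infty$.

The rounds counted by $V_{i,m}(T)$ have distinct values of $n=N_i(t-1)$, because each of them plays $i$. All but at most $Z+Z'$ of these rounds therefore satisfy
$$U_i(t)\ge m-\varepsilon_t\qquad\text{and}\qquad W_n>nI/2.$$
Consider such a round. Positivity of $W_n$ forces $n\ge1$ and $\bar X_{i,n}<m$. The point $u=\min\{U_i(t),m\}$ satisfies $u\ge\bar X_{i,n}$, $m-u\le\varepsilon_t$, and $n\,\mathrm{kl}(\bar X_{i,n},u)\le f(t)$. The upper bound in (4) now yields
$$\frac{nI}2<W_n\le n\,\mathrm{kl}(\bar X_{i,n},m)\le f(t)+\frac{n\varepsilon_t}{1-m}=f(t)+\frac{nI}{4f(t)}.$$
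Since $f(t)\ge1$, comparing the two ends gives $nI<4f(t)$. Substituting this back gives $W_n\le f(t)+1$. Hence
$$V_{i,m}(T)\le Z+Z'+\#\{1\le n<4f(T)/I:\ W_n\le f(T)+1\}.\tag{9}$$
This proves the first bound, with $\xi_{i,m}=Z+Z'$.

*The mean.* Let $\nu$ be the first $n$ with $W_n>f(T)+1$. The steps are bounded, so Wald's identity at $\min\{\nu,M\}$, with $M\to\infty$, gives $I\,\mathbb E\nu\le f(T)+C$. An integer counted in the last term of (9) either is less than $\nu$, or exceeds $\nu$ and has $W_n-W_\nu<0$. The walk restarted at $\nu$ has the law of $W$, so the second kind contributes at most $\mathbb EZ'$ in expectation. Therefore
$$\mathbb EV_{i,m}(T)\le\mathbb E\nu+\mathbb EZ+2\,\mathbb EZ'\le f(T)/I+C.\qquad\square$$

### C.3 Stabilization

**Proof of Lemma 4.** Let $V(T)$ count all inversions through round $T$. Summing Lemma 3 over the pairs $(i,m)$ gives an integrable $\xi$ with
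$$V(T)\le Cf(T)+\xi\qquad\text{for all }T.\tag{10}$$

*One episode.* Suppose that episode $h$ is not permanent and has played $\ell$ rounds with no trigger. Let $V'$ be the number of inversions among these rounds. We claim that
$$\ell\le C(1+Y_h+V').\tag{11}$$
We may assume $\ell>\max\{v,Y_h\}$. By (7), a correct certificate could not trigger at any later age, and the episode would be permanent. So some edge is violated.

The rounds after the cover contain $\lfloor(\ell-v)/2\rfloor$ disjoint pairs, each made of a forced round and an optimistic round. *A pair with no inversion observes both ends of some violated edge.* If some $(b_{k+1},b_k)$ is violated, the forced round does this alone. Otherwise some group $G_k$ contains an arm better than $b_k$. Having no inversion, the optimistic round selects an arm $a$ of largest mean in $G_k$. Then $(a,b_k)$ is a violated edge, and the forced round observes $b_k$.

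Let $\gamma$ be the least positive difference between two means. By (8), a violated edge $(a,b)$ has $\min\{n_a,n_b\}\le18\Lambda(\ell)/\gamma^2$, so at most this many pairs observe both of its ends. There are fewer than $d$ edges, and thus
$$\Big\lfloor\frac{\ell-v}2\Big\rfloor\le V'+\frac{18d\,\Lambda(\ell)}{\gamma^2}.$$
Since $\Lambda(\ell)=o(\ell)$, this proves (11).

*The whole run.* A trigger at age $\ell$ has $g>\rho(n_a,\ell)\ge\ell^{-1/2}$, because $n_a\le\ell$ and $\Lambda(\ell)\ge2$. By (2), its repair lasts at most $C\ell$ rounds.

Take any integer $T$ with $1\le T\le\tau$. The first $T$ rounds belong to nonpermanent episodes and their repairs. If episode $h$ has $\ell_h\ge1$ rounds among them, apply (11) with $\ell=\ell_h-1$. Different episodes occupy disjoint rounds, so their inversions total at most $V(T)$. With (10), we obtain
$$T\le C\sum_h\ell_h\le C\Big(\sum_{h\le K}(1+Y_h)+\xi+f(T)\Big).$$
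Since $f(T)=o(T)$, the term $Cf(T)$ is at most $T/2$ plus a constant. Absorbing it and taking the supremum over $T\le\tau$ gives
$$\tau\le C\Big(\sum_{h\le K}(1+Y_h)+\xi\Big).$$
By (6), the sum has expectation at most $\sum_h2\,\mathbb P(K\ge h)=2\,\mathbb EK$, which is finite by Lemma 2. □

### C.4 Regret

**Proof of Theorem 1.** The algorithm stores a constant number of counters and of arrays of length at most $d$. Cover actions are generated from the basis and partners, and overlap components are found by sorting. This proves (ii). Part (iii) follows from $Q_\infty\le c_{d,r}K$, Lemma 2, and $L\le d$. Part (iv) follows from Lemma 4, since no build comes after the permanent episode begins.

Every action is a transversal. By Lemma 1, the quantities $\mu^\star-\mu(A_t)$ and $\sum_{i\in A_t}\Delta_i$ agree for $t>\tau$. Both always lie in $[0,r]$, so
$$\Big|R_\mu(T)-\sum_{i\in E_+}\Delta_i\,\mathbb EN_i(T)\Big|\le r\,\mathbb E\tau.\tag{12}$$
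Fix $i\in E_+$. In the permanent episode, Lemma 1 shows that $i\notin B$, that its partner has mean $m_i$, and that no arm in its group has a larger mean. In particular $m_i<1$.

*Upper bound.* Any play of $i$ after round $\tau+v$ is optimistic, so it has $U_i(t)\ge U_{j(i)}(t)$. Hence
$$N_i(T)\le\tau+v+V_{i,m_i}(T).$$
Lemma 3 and (12) give $R_\mu(T)\le C^\star(\mu)f(T)+A_\mu$. This also proves (i) and the assertion for $E_+=\varnothing$.

*Lower limit.* Fix $u\in(m_i,1)$. Work on the almost sure event that $\tau<\infty$ and $\bar X_{a,n}\to\mu_a$ for every arm $a$. For large $T$, the interval $(T/2,T]$ contains at least $T/5$ optimistic rounds of the permanent episode. Some arm $a$ in the group of $i$ is selected in at least $T/(5d)$ of them. At the last such round $t$, we have $n'=N_a(t-1)\ge T/(5d)-1$. The bound $\mathrm{kl}(p,x)\ge2(x-p)^2$ gives
$$U_i(t)\le U_a(t)\le\bar X_{a,n'}+\sqrt{f(T)/(2n')}\le m_i+o(1).$$
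So $U_i(t)<u$ for large $T$. By (5), the count $n=N_i(t-1)\le N_i(T)$ satisfies
$$n\,\mathrm{kl}(\bar X_{i,n},u)>f(t)\ge\log(T/2).$$
The function $\mathrm{kl}(\cdot,u)$ is bounded and continuous on $[0,1]$. Hence $n\to\infty$ as $T\to\infty$, so $\bar X_{i,n}\to\mu_i$, and
$$\liminf_{T\to\infty}\frac{N_i(T)}{\log T}\ge\frac1{\mathrm{kl}(\mu_i,u)}.$$
Let $u\downarrow m_i$. Fatou's lemma and (12) give $\liminf_TR_\mu(T)/\log T\ge C^\star(\mu)$. Since $f(T)/\log T\to1$, this matches the upper bound and completes (v). □
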